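# Average Testing and Entropic Security Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In average testing, each player repeats a block of $k$ actions while it pays more than her past average plus a margin, and otherwise draws a new block at random. Arieli and Babichenko showed that in generic two-person games the average payoffs come close to the efficient boundary. We determine where on the boundary they go. Each player has a ranked family of security levels, given by maxmin problems with entropy constraints. For long blocks and small margins, the dynamic honors these levels in order of rank for as long as they are compatible. If they conflict, this singles out one efficient payoff. If they do not, they cut out an arc of the boundary, and the outcome depends on the product of the block length and the margin. When the product is small, every point of the arc is approximated with positive probability. When it is large, one explicit point is approximated almost surely.

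## 1 Introduction

Efficiency says that the players leave no surplus unused. It does not say how they divide it. A learning rule that always reaches the efficient boundary must settle the division somehow, even though its users make no offers and know nothing about each other.

*Average testing*, introduced by Arieli and Babichenko [1], is such a rule. In generic two-player games it brings the average payoff close to the set of efficient payoffs that give each player her pure maxmin value. This set may be the whole boundary, and Chasparis, Arapostathis and Shamma [5] observe that the theorem makes no selection within it. We ask: *Which efficient payoffs does average testing actually reach, and what makes one player stronger than the other?*

The answer lies in the blocks, which serve in [1] to fill in the feasible set and to remove loops. Blocks also give the players a form of commitment. A player may find a block that takes her opponent even longer to dislodge than it took her to find. Both times are exponential in the block length. Comparing the exponents gives a security level $v^i(r)$ for every exponent $r\ge0$, which we call its *rank*. The level of rank $0$ is the payoff from uniform play, and the levels of large rank equal the pure maxmin value.

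We show that when the levels of the two players conflict, the higher rank prevails. This identifies the set of asymptotically possible outcomes in every generic game. The set depends on the strategic form in a way that the feasible payoffs and maxmin values do not reveal. For instance, a player can gain from having fewer actions than her opponent.

Earlier work on the outcomes of aspiration rules mostly concerns special classes of games. Karandikar, Mookherjee, Ray and Vega-Redondo [11] and Cho and Matsui [6] study $2\times2$ games. Napel [13] finds numerically that stubbornness pays in an ultimatum minigame. Fair outcomes are obtained in [5] for symmetric coordination games, and by Nax [14] for the division of a pie. Marden, Young and Pao [12] treat general games, with a different rule that is designed to maximize the sum of payoffs.

Some of our ingredients are familiar. The comparison of entry and exit costs is in the spirit of Ellison [8]. Maxmin values with entropy constraints appear in Neyman and Okada [15] and Gossner and Vieille [9]; there entropy is bounded from above, and here from below. When the levels leave some surplus undivided, the selected point is a constrained version of Kalai's proportional solution [10]. We have not found the ranked levels, or the solution they define, in earlier work.

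Section 2 defines the levels and states the main theorem (Theorem 3). Section 3 outlines the proof, Section 4 contains examples and remarks, and Section 5 gives the formal proof.

## 2 Formal Treatment

Let $G$ be a two-player game with finite action sets $A^1,A^2$, each of size at least two, and payoff function $U=(U^1,U^2):A^1\times A^2\to[0,1]^2$. We work in the generic class $\mathcal G$ of [1]: each $U^i$ is one-to-one, and no three payoff vectors are collinear. Let $\delta>0$ be the smallest gap between two payoffs of the same player.

We use the sup norm, write $V^\eta$ for the closed $\eta$-neighborhood of a set $V$, and write $y\gg z$ for strict inequality in both coordinates. A sequence *converges to a set* if its distance from the set tends to zero.

Let $F$ be the convex hull of the payoff vectors, and $PO$ its efficient boundary. The set $PO$ is a point or a polygonal arc with slopes in $[-1/\delta,-\delta]$. Let $v^i$ be the pure maxmin value of player $i$, and put $PIR=\{y\in PO:y\ge v\}$. Let $\mu^i$ be the uniform distribution on $A^i$, and put $d=U(\mu^1,\mu^2)$.

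A *block* of player $i$ is an element of $S^i=(A^i)^k$. For $s\in S=S^1\times S^2$, let $u(s)$ be the mean of $U$ over the $k$ coordinates. Fix margins $\varepsilon=(\varepsilon_1,\varepsilon_2)\in(0,1]^2$, with minimum $\underline\varepsilon$ and maximum $\bar\varepsilon$. If $s_n$ is the profile played at time $n$, the average and the aspiration are
$$x_n=\frac1n\sum_{j\le n}u(s_j),\qquad z_n=x_n+\varepsilon .$$
Player $i$ is *satisfied* at time $n$ if $u^i(s_n)>z_n^i$. Under average testing, a satisfied player repeats her block, and an unsatisfied player draws a block from the uniform distribution $P^i$ on $S^i$. Draws are independent, and $s_1$ is arbitrary.

For a mixed action $p$ of player $i$, let $D(p)=\sum_ap_a\log(|A^i|p_a)$ be its relative entropy with respect to $\mu^i$. A *response* of the opponent $j$ is a family $K=(K_a)_{a\in A^i}$ of mixed actions of $j$. Its payoff and cost against $p$ are
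$$U^i(p,K)=\sum_ap_aU^i(a,K_a),\qquad C(p,K)=\sum_ap_aD(K_a).$$

**Definition 1.** For $r\ge0$ put $g^i(p,r)=\min\{U^i(p,K):C(p,K)\le r\}$. Player $i$'s *entropic security level of rank $r$* is
$$v^i(r)=\sup\{g^i(p,r):D(p)\le r\}.$$
Her best level of rank at least $r$ is $w^i(r)=\sup_{r'\ge r}v^i(r')$.

Thus $v(0)=d$, and $v(r)=v$ for $r\ge\max_i\log|A^i|$.

The levels are continuous in $r$. To see this, let $\tau\in(0,1)$ and $K_a^\tau=(1-\tau)K_a+\tau\mu^j$. By convexity of $D$,
$$C(p,K^\tau)\le(1-\tau)C(p,K),\qquad |U^i(p,K^\tau)-U^i(p,K)|\le\tau. \tag{1}$$
From (1), and from linearity in $p$, we get
$$g^i(p,r)\ge g^i(p,(1-\tau)r)-\tau,\qquad g^i(p,(1-\tau)r)\ge g^i(p',r)-\tau\ \text{ if }p\ge(1-\tau)p'. \tag{2}$$
Taking $p=(1-\tau)p'+\tau\mu^i$ in the second inequality, we conclude that $|v^i(r)-v^i((1-\tau)r)|\le\tau$. Continuity at $0$ follows from Pinsker's inequality.

So as $r$ decreases, $w(r)$ rises continuously from $v$. We follow it as far as feasibility allows.

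**Definition 2.** Let $r^*$ be the least $r\ge0$ such that some $y\in F$ satisfies $y\ge w(r)$. The set of *Pareto efficient and entropically rational* payoffs is
$$PER=\{y\in PO:y\ge w(r^*)\}.$$
For positive weights $\theta=(\theta_1,\theta_2)$ with sum $1$, let $y^*(\theta)$ be the unique maximizer of $\min_i(y^i-d^i)/\theta_i$ over $PER$.

The set $PER$ is a nonempty subarc of $PIR$. It is a single point if $r^*>0$. Otherwise the midpoint of two of its points would strictly dominate $w(r^*)$, contrary to the minimality of $r^*$.

Our main result is the following.

**Theorem 3.** *Let $G\in\mathcal G$, $\eta>0$, and weights $\theta$ be given. There are positive constants $k_0,\varepsilon_0,c_1,c_2$ such that the following hold whenever $k\ge k_0$ and $\bar\varepsilon\le\varepsilon_0$.*

*(a) Almost surely, $x_n$ converges to $PER^\eta$.*

*(b) If $k\bar\varepsilon\le c_1$, then for every $y\in PER$ there is positive probability that $x_n$ converges to $\{y\}^\eta$.*

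*(c) If $k\underline\varepsilon\ge c_2$ and $\varepsilon$ is proportional to $\theta$, then almost surely $x_n$ converges to $\{y^*(\theta)\}^\eta$.*

Part (a) replaces the set $PIR$ of [1] by $PER$, and part (b) shows that no smaller closed set would do. If $r^*>0$, there is one asymptotic outcome, whatever the ratio of the margins. Otherwise the theorem describes a phase transition.

**Corollary 4.** *Let $\mathcal L(k,\varepsilon)$ be the smallest closed set to which $x_n$ converges almost surely. Let $k\to\infty$ and $\varepsilon\to0$, with $\varepsilon$ proportional to $\theta$. In the Hausdorff metric, $\mathcal L(k,\varepsilon)$ tends to $PER$ if $k\bar\varepsilon\to0$, and to $\{y^*(\theta)\}$ if $k\bar\varepsilon\to\infty$.*

The next corollary shows the advantage of a small action set.

**Corollary 5.** *Suppose $|A^1|<|A^2|$, and put*
$$\hat v=\max_{a\in A^1}\ \min\{U^1(a,q):D(q)\le\log|A^1|\}.$$
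*Then $\hat v>v^1$. Every point of $PER$ gives player 1 at least the smaller of $\hat v$ and her best payoff in $PIR$.*

*Proof.* Put $r_1=\log|A^1|$. No pure $q$ has $D(q)\le r_1$, so $\hat v>v^1$. Also $v^1(r_1)\ge\hat v$, which settles the case $r^*\le r_1$. For $r\ge r_1$ every response of player 1 costs at most $r$, so $w^2(r)=v^2$. Hence if $r_1\le r<r^*$, then $w^1(r)$ exceeds player 1's best payoff in $PIR$. Let $r\uparrow r^*$. $\square$

## 3 Informal Sketch of the Proof

We first replace the random process by deterministic trajectories and show that they stay near the boundary. We then find the direction in which they move along it. The lemmas are stated here and proved in Section 5.

### 3.1 Trajectories

The aspiration changes much more slowly than the blocks, so the frequencies of play are nearly stationary for the current aspiration. The aspiration can linger at a payoff of the block game. We must therefore allow ties to be resolved either way.

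Let $M_n$ be the set of players satisfied at time $n$. Let $\Gamma(s,M)$ be the law of the next profile when $s$ is played and $M$ is the set of satisfied players.

**Definition 6.** Let $z\in[0,2]^2$. A probability distribution $\nu$ on pairs $(s,M)$ is *$z$-balanced* if:

* (B1) whenever $\nu(s,M)>0$, we have $u^i(s)\ge z^i$ for $i\in M$ and $u^i(s)\le z^i$ for $i\notin M$;
* (B2) the marginal of $\nu$ on $S$ equals $\sum\nu(s,M)\Gamma(s,M)$.

A *trajectory* is a Lipschitz map $x(\cdot)$ from an interval to $F$ such that, for almost every $t$,
$$\dot x(t)=\sum\nu(s,M)u(s)-x(t)$$
for some $z(t)$-balanced $\nu$, where $z(t)=x(t)+\varepsilon$.

Put $t_n=\sum_{j\le n}1/j$, and let $X$ be the piecewise linear function with $X(t_n)=x_n$.

**Lemma 7.** *Almost surely, for every sequence $n_j\to\infty$, a subsequence of the functions $X(t_{n_j}+\cdot)$ converges locally uniformly to a trajectory on $\mathbb R$.*

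This is the usual averaging argument of stochastic approximation; see [3, 4]. We call the resulting functions *limit trajectories*. Their values are exactly the limit points of $(x_n)$.

We will often use the following *backward principle*. Suppose $\psi$ is linear, $\kappa>0$, and a trajectory on $\mathbb R$ satisfies $\psi(\dot x)\ge\kappa$ at almost all times at which $\psi(x)<\ell$. Then $\psi(x)\ge\ell$ at all times, since otherwise $\psi(x(t))\to-\infty$ as $t\to-\infty$.

For a balanced $\nu$ we use this notation:

* $\beta(s)$ is the probability that $s$ is played and both players are satisfied.
* $\pi(s)$ is the probability that $s$ is played and someone is unsatisfied, and $m=\pi(S)$.
* $f^i(s^i)$ is the probability that $i$ plays $s^i$ and is the only satisfied player.
* $c$ is the probability that nobody is satisfied.
* $\sigma^i=c+f^j(S^j)$ is the probability that $i$ is unsatisfied.

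Subtracting $\beta$ from both sides of (B2) gives
$$\pi=f^1\otimes P^2+P^1\otimes f^2+c\,P^1\otimes P^2. \tag{3}$$
Summing (3) over the opponent's block yields
$$\nu(i\text{ plays }s^i\text{ and is unsatisfied})=\sigma^iP^i(s^i). \tag{4}$$
By (3) and (B1), it follows that
$$f^i(s^i)\,P^j\{s^j:u^i(s)<z^i\}\le\sigma^iP^i(s^i). \tag{5}$$

The *type* of a block is its empirical distribution. Writing $p$ and $q$ for the types of $s^1$ and $s^2$, the velocity of a trajectory is
$$\dot x=\varepsilon+\sum_s\beta(s)\,(u(s)-z)+\Delta, \tag{6}$$
$$\Delta=\sum_{s^1}f^1(s^1)\big(U(p,\mu^2)-z\big)+\sum_{s^2}f^2(s^2)\big(U(\mu^1,q)-z\big)+c\,(d-z). \tag{7}$$
The sum in (6) is nonnegative. The weights in (7) add up to $m$, so $\|\Delta\|\le2m$. By (B1), $\sigma^i=0$ implies $\dot x^i\ge\varepsilon_i$.

### 3.2 Reaching the Boundary

Call $z$ *dominated* if $u(s)\gg z$ for some $s\in S$. We need a version of the no-loop result of [1, Proposition 8] that allows ties. Its proof adapts the constant-block argument of that paper.

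**Lemma 8.** *For all $k$ large enough, depending only on $G$, the following holds. If $z$ is dominated and a $z$-balanced distribution has $m>0$, then either*

*(i) $\sigma^i=0$ and $z^i\le v^i$ for some $i$, or*

*(ii) $z=v=U(a^*,b^*)$ for maxmin actions $a^*,b^*$ such that $U^2(a^*,b)<v^2$ for all $b\ne b^*$.*

A separate argument shows that the process cannot get stuck in case (ii). This gives the form of the efficiency theorem of [1] that we need.

**Proposition 9.** *For $k$ as in Lemma 8 and all margins, almost surely no limit point of $(z_n)$ is dominated.*

Every point of $F$ is a mixture of three payoff vectors, so it is within $3/k$ of $u(S)$. An undominated $z$ therefore satisfies
$$\min_i(y^i-z^i)\le3/k\qquad\text{for all }y\in F. \tag{8}$$
By compactness, the limit points of $(x_n)$ lie in any prescribed neighborhood of $PO$ once $k$ is large and $\bar\varepsilon$ is small.

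### 3.3 Moving Along the Boundary

A block of type $p$ is found after about $e^{kD(p)}$ draws. It is dislodged after about $e^{kC(p,K)}$ draws of the opponent, where $K$ is the cheapest response that pushes its payoff below the aspiration. The block matters only if the second time is at least comparable to the first.

In the next three statements, $r>0$ and $\eta\in(0,1)$ are fixed. The constants, and the lower bound on $k$, do not depend on $z$ or on the $z$-balanced distribution.

**Lemma 10.** *For large $k$, if $z^i\ge w^i(r)+\eta$, then $f^i\{D>r\}\le m\,e^{-k\eta r/4}$.*

Here $\{D>r\}$ is the set of blocks whose type $p$ has $D(p)>r$. So a player who aspires to more than $w^i(r)$ almost never holds such a block. The next lemma says that a barely satisfactory block does not last long.

**Lemma 11.** *For every $\rho>0$ there is $\gamma>0$ such that, for large $k$, every block $s^1$ whose type satisfies $U^1(p,\mu^2)\le z^1+\gamma$ has $f^1(s^1)\le\sigma^1P^1(s^1)e^{\rho k}$.*

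The central step is that the higher rank prevails.

**Proposition 12.** *For large $k$, if $z^1\le v^1(r)-\eta$ and $z^2\ge w^2(r)+\eta$, then $\Delta^1\ge0$. The same holds with the players exchanged.*

Player 1 has a type that costs less than $r$ to find and at least $r$ to dislodge. This is not enough by itself, because player 2 may have durable blocks too. But Lemma 10 says that these have types $q$ with $D(q)\le r$. Each such $q$ is an admissible response in the definition of $v^1(r)$, so player 1's type defeats all of them. She is therefore satisfied nearly all the time, and her average rises.

This proves part (a). Inside $PER$, two forces remain. Searching pulls the average toward $d$, and joint satisfaction pushes it in the direction $\varepsilon+O(1/k)$. If $k\underline\varepsilon$ is large, the forces balance only where $x-d$ is nearly parallel to $\varepsilon$, which gives (c). If $k\bar\varepsilon$ is small, the $O(1/k)$ term traps the aspiration near any efficient block payoff, which gives (b).

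## 4 Remarks

1. **A formula for $w(0)$.** Let $a$ and $b$ be uniformly distributed, and put $Z_a(\lambda)=\mathbb E_be^{-\lambda U^1(a,b)}$ and $\Lambda(\lambda)=\log\mathbb E_a[1/Z_a(\lambda)]$. Then
$$w^1(0)=\sup_{\lambda>0}\Lambda(\lambda)/\lambda .$$
Indeed, the Gibbs variational formula, applied twice, gives
$$\Lambda(\lambda)=\max_p\min_K\,[\lambda U^1(p,K)+C(p,K)-D(p)].$$
A maximizing $p$ therefore has $g^1(p,D(p))\ge\Lambda(\lambda)/\lambda$. Conversely, for $r>0$, Lagrange duality gives
$$g^1(p,r)=\sup_{\lambda>0}\lambda^{-1}\min_K[\lambda U^1(p,K)+C(p,K)-r].$$
This is at most $\sup_\lambda\Lambda(\lambda)/\lambda$ when $D(p)\le r$.

2. **Symmetric games.** In a symmetric game $r^*=0$, because every $p$ with $D(p)\le r$ is an admissible response to itself. Consider, up to scale, the prisoner's dilemma
$$\begin{array}{c|cc}&L&R\\\hline T&3,3&0,5\\ B&5,0&1,1\end{array}$$
Here
$$e^{\Lambda(\lambda)}=\frac12\left(\frac{e^{3\lambda/2}}{\cosh(3\lambda/2)}+\frac{e^{3\lambda}}{\cosh2\lambda}\right)\le e^{9\lambda/4}\,\frac{\cosh(3\lambda/4)}{\cosh(3\lambda/2)}\le e^{9\lambda/4},$$
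so $w(0)=d=(9/4,9/4)$. The asymptotic guarantee of each player is exactly $9/4$, while $PIR$ promises only $1$. In the regime of part (c), equal margins select $(3,3)$, and $\varepsilon_1=2\varepsilon_2$ selects $(51/16,87/32)$.

3. **The outcome depends on the strategic form.** Let player 1 have two actions: keep a unit prize, or give it to player 2. Let player 2 have $100$ actions, of which one destroys the prize and $99$ accept the decision. The data $F$, $v=(0,0)$ and $d=(0.495,0.495)$ are symmetric between the players. However,
$$0.28\log\frac{0.28}{0.01}+0.72\log\frac{0.72}{0.99}>0.70>\log2,$$
so $\hat v\ge0.72$.

   Perturb the game slightly into $\mathcal G$. The levels move by no more than the payoffs do. Hence no feasible payoff lies above $w(0)$, and $r^*>0$. The asymptotic outcome is a single point, independent of the margins, and by Corollary 5 it gives player 1 more than $0.7$. Exchanging the players reverses this outcome and barely changes $(F,v,d)$. Thus no continuous bargaining solution based on these data describes average testing.

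4. **Constant-sum games.** In a constant-sum game with one-to-one payoffs, the conclusion of Proposition 9 is automatic. The proof of part (a) makes no other use of non-collinearity, so it still applies. Since $w(0)\ge d\in PO$, the set $PER$ is a single point. Average testing thus has a definite asymptotic outcome in these games as well.

5. **What is not determined.** When $PER$ is a nondegenerate arc and the margins lie between the regimes of (b) and (c), we prove only the inclusion (a). As in [1], time tends to infinity first, and we give no rate of convergence.

## 5 The Formal Proof

### 5.1 Proof of Lemma 7

The $\mathbb R^S$-valued process
$$N_n=\sum_{j<n}\frac1j\big(\mathbf 1_{s_{j+1}}-\Gamma(s_j,M_j)\big)$$
is a martingale with increments $O(1/n)$, so it converges almost surely. It therefore suffices to prove the following pathwise statement, which we will use again.

**Claim.** *Let $I$ be an interval, let $n_j\to\infty$, and for each $j$ take a play of the process, possibly a different one for each $j$. Suppose that for every compact $I'\subseteq I$, the oscillation of $N$ in the $j$-th play over $\{n:t_n-t_{n_j}\in I'\}$ tends to zero. Then a subsequence of the corresponding functions $X(t_{n_j}+\cdot)$ converges locally uniformly on $I$ to a trajectory.*

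On $(t_{n-1},t_n)$ we have $\dot X=u(s_n)-x_{n-1}$, so $X$ is $1$-Lipschitz. Let $\nu^j_t$ be the point mass at $(s_n,M_n)$ when $t_{n_j}+t\in[t_{n-1},t_n)$. Pass to a subsequence along which the functions converge locally uniformly to some $x(\cdot)$, and $\nu^j$ converges weak\* in $L^\infty$ to some $\nu$. Then $\dot x=\sum\nu_t(s,M)u(s)-x$ almost everywhere.

On each compact subset of $\{t:u^i(s)<z^i(t)\}$, we have $\nu^j_t(s,M)=0$ for $M\ni i$ and large $j$. The opposite inequality is treated in the same way. So (B1) holds for almost every $t$.

Integrate the difference between the two sides of (B2) for $\nu^j$ over a compact interval. Up to $o(1)$, the result is an increment of $N$ plus $\sum n^{-1}(\mathbf 1_{s_n}-\mathbf 1_{s_{n+1}})$, summed over the corresponding times. The first term tends to zero by assumption, and the second by summation by parts. So (B2) holds for almost every $t$. $\square$

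### 5.2 Proof of Proposition 9

**Proof of Lemma 8.** Let $u(s^*)\gg z$. Then $\pi(s^*)=0$ by (B1), so $c=0$ by (3). If $\sigma^i=0$, then $f^i\ne0$, and (5) shows that some block guarantees $z^i$ to player $i$. Hence $z^i\le v^i$, and (i) holds.

Assume now that $\sigma^1,\sigma^2>0$. The supports $E^i$ of $f^i$ are nonempty. Put
$$Q_1=\{y:y^1\ge z^1,\ y^2\le z^2\},\qquad Q_2=\{y:y^1\le z^1,\ y^2\ge z^2\}.$$
These sets meet only at $z$, which is an extreme point of both. Say that $i$ *wins* $s$ if $\nu(s,\{i\})>0$. In that case $u(s)\in Q_i$ and $s^i\in E^i$. We have three facts.

* By (3), if $s^1\in E^1$ or $s^2\in E^2$, then someone wins $s$.
* By (4), every block belongs to a profile that the opponent wins.
* Every block in $E^i$ belongs to a profile that $i$ wins.

Write $a^k$ for the constant block $(a,\dots,a)$.

*Step 1: $E^1$ or $E^2$ contains a constant block.* Suppose not. Let $p$ and $q$ be the types of any blocks $s^1\in E^1$ and $s^2\in E^2$. Player 1 wins $(s^1,b^k)$ for every $b$, so $U(p,b)\in Q_1$. Likewise $U(a,q)\in Q_2$ for every $a$. Thus $U(p,q)=z$, and by extremality
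$$U(p,b)=z=U(a,q)\qquad\text{for all }a\in\operatorname{supp}p,\ b\in\operatorname{supp}q. \tag{9}$$

Take $b\ne b'$ in $\operatorname{supp}q$. Since $U^1(p,b)=U^1(p,b')$ and $U^1$ is one-to-one, some $a\in\operatorname{supp}p$ has $U^1(a,b')<U^1(a,b)$. Change $b^k$ to $b'$ in one coordinate where $s^1$ equals $a$. Against $s^1$, the new block gives player 1 less than $z^1$. Player 2 wins this profile, so the new block belongs to $E^2$.

Applying (9) to its type gives $\|U(a',b)-z\|\le1/k$ for all $a'\in\operatorname{supp}p$. There are at least two such $a'$, which is impossible for $k>2/\delta$.

*Step 2: if $a^k\in E^1$, then $U(a,b)\in Q_1$ for all $b$, and symmetrically for player 2.* Suppose $U(a,b)\notin Q_1$. Then player 2 wins $(a^k,b^k)$, so $b^k\in E^2$. All block payoffs involving $a^k$ or $b^k$ now lie in $Q_1\cup Q_2$. Each of these two blocks belongs to a profile won by player 1. Since $Q_2\setminus\{z\}$ is convex, there are $b'\ne b$ and $a'\ne a$ with $U(a,b'),U(a',b)\in Q_1$.

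Walk from $U(a,b)$ to $U(a,b')$ in $k$ equal steps. Each point visited is a block payoff involving $a^k$, so some step goes from $Q_2$ to $Q_1$. Hence $z$ is within $1/k$ of this segment. The same holds for the segment from $U(a,b)$ to $U(a',b)$.

By non-collinearity, the two segments meet only at $U(a,b)$. There are finitely many such pairs of segments, so for large $k$ we get $\|z-U(a,b)\|<\delta/2$. In particular $U(a',b)\ne z$, and so $U(a',b)\notin Q_2$. The same argument with the players exchanged gives $\|z-U(a',b)\|<\delta/2$. This contradicts the definition of $\delta$.

*Step 3.* By Step 1 and symmetry, assume $(a^*)^k\in E^1$. Player 2 wins some profile containing this block. By Step 2, its payoff is a mixture of points of $Q_1$, and it lies in $Q_2$. So player 2's block is $(b^*)^k$ for some $b^*$ with $U(a^*,b^*)=z$, and this block belongs to $E^2$.

By Step 2, row $a^*$ lies in $Q_1$ and column $b^*$ lies in $Q_2$. Each of these actions guarantees its owner her coordinate of $z$ and holds the opponent to hers. Thus $z=v$, and (ii) holds. $\square$

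**Proof of Proposition 9.** *Step 1: the conclusion holds unless $z_n\to v$ and $v$ is dominated.* Consider a limit trajectory. When $z^i<v^i$, applying (4) to a constant maxmin block gives $\sigma^i=0$, so $\dot x^i\ge\varepsilon_i$. By the backward principle, $z(t)\ge v$ for all $t$.

Case (i) of Lemma 8 is therefore excluded at almost every time, because $z^i$ would have a positive derivative at a minimum. So $m=0$ and $\dot z\ge\varepsilon$ at almost all times at which $z$ is dominated and differs from $v$.

Put $h(z)=\max_s\min_i(u^i(s)-z^i)$. This function is $1$-Lipschitz and is positive exactly at dominated points. Outside the excluded event, some limit trajectory reaches an undominated point, so $\liminf h(z_n)\le0$.

Suppose that $\limsup h(z_n)>0$. Choose $\ell\ne h(v)$ with $0<\ell<\limsup h(z_n)$. There are arbitrarily late times $n_j$ at which $h(z_n)$ reaches $\ell$ for the first time since it was last below $\ell/2$. A corresponding limit trajectory has $h(z(t))\le\ell=h(z(0))$ on $[-\ell/2,0]$. But $z(0)$ is dominated and differs from $v$, so $h(z(t))$ is strictly decreasing near $0$. This is a contradiction.

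*Step 2: if $v$ is dominated, then $\Omega=\{z_n\to v\}$ has probability zero.* This step plays the role of [1, Lemma 12]. Suppose $\mathbb P(\Omega)>0$. The constant $v-\varepsilon$ is then a trajectory. Its velocity is zero, so $\sigma^1,\sigma^2>0$, and Lemma 8 supplies $a^*$ and $b^*$. Call $(a^*)^k$ and $(b^*)^k$ the *safe* blocks.

Put $Y_n=n(z_n-v)$, so that $Y_n-Y_{n-1}=u(s_n)+\varepsilon-v$. The increment of $Y^i$ is always at least $-1$. It is at least $\varepsilon_i/2$ if $i$ is satisfied and $z_n^i\ge v^i-\varepsilon_i/2$. On $\Omega$ we have $Y_n=o(n)$, so player $i$ is unsatisfied with lower frequency at least $\varepsilon_i/3$.

Consequently, almost surely on $\Omega$, she draws her safe block infinitely often, and she is unsatisfied with it infinitely often. She is always satisfied with it while $Y^i<0$. Hence $Y_n^i\ge0$ infinitely often.

Fix $B>0$ and $l<n$. Consider the event that $Y_l^i\ge0$, $Y_n^i<-B$, and
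$$Y_j^i<0\ \text{ and }\ z_j^i\ge v^i-\varepsilon_i/2\qquad\text{for }l<j\le n.$$
On this event, the number $J$ of times in $(l,n]$ at which $i$ is unsatisfied is at least $(B+(n-l)\varepsilon_i)/3$. Her draws at the first $J-1$ of these times all miss the safe block. With $\alpha=1-1/|S^i|$, the event therefore has probability at most $\alpha^{(B+(n-l)\varepsilon_i)/3-1}$. Summing over $l$ gives
$$\lim_{B\to\infty}\ \limsup_{n\to\infty}\ \mathbb P(\Omega\cap\{Y_n^i<-B\})=0 .$$

Let $H_n$ be the event that player 1 is unsatisfied at time $n$, that $Y_n\ge(-B,-B)$, and that $\|z_n-v\|\le\delta/(2k)$. By the frequency bound and Fatou's lemma, we can fix $B$ so that $\limsup_n\mathbb P(\Omega\cap H_n)>0$. Thus, with positive probability, $\Omega$ occurs together with infinitely many $H_n$.

Fix $s^*$ with $u(s^*)\gg v$. After any history in $H_n$, with $n$ large, the following continuation has probability bounded away from zero.

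* Player 1 draws her safe block and keeps it.
* If player 2 is not then playing her own safe block, she gets at most $v^2-\delta/k$. She is therefore unsatisfied, and draws it next.
* The safe profile is repeated $\lceil(B+2)/\underline\varepsilon\rceil$ times. Each repetition adds $\varepsilon$ to $Y$, so at the end $Y\ge0$ and both players are unsatisfied.
* They draw $s^*$.

Here we use that player $i$ always repeats her block with probability at least $1/|S^i|$. By Lévy's zero-one law, $s^*$ is played infinitely often on a subset of $\Omega$ of positive probability. But on $\Omega$, any sufficiently late play of $s^*$ is repeated forever, which contradicts $z_n\to v$. $\square$

### 5.3 Proof of Proposition 12

We use the standard estimates of the method of types [7, Chapter 2]. There is a sequence $\xi_k\to0$, depending only on the action sets, such that the following hold.

* (T1) There are at most $e^{k\xi_k}$ types. The blocks of type $p$ have $P^i$-probability between $e^{-k(D(p)+\xi_k)}$ and $e^{-kD(p)}$.
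* (T2) For a block $s^i$ of type $p$ and any response $K$,
$$P^j\{s^j:u^i(s)\le U^i(p,K)+\xi_k\}\ge e^{-k(C(p,K)+\xi_k)}.$$
* (T3) For a block $s^i$ of type $p$ and any $r\ge0$,
$$P^j\{s^j:u^i(s)<g^i(p,r)\}\le e^{-k(r-\xi_k)}.$$

Indeed, each of the polynomially many conditional types $K$ of $s^j$ given $s^i$ has payoff $U^i(p,K)$, and has probability $e^{-kC(p,K)}$ up to a polynomial factor. Summing gives (T3). Rounding a response to a conditional type gives (T2), by uniform continuity of entropy.

**Proof of Lemma 10.** Let $p$ be a type with $D(p)>r$. Since $v^i(D(p))\le z^i-\eta$, some response has cost at most $D(p)$ and payoff at most $z^i-\eta$. By (1) with $\tau=\eta/2$, some response has cost at most $(1-\eta/2)D(p)$ and payoff at most $z^i-\eta/2$.

Once $\xi_k<\eta/2$, the estimates (5), (T1) and (T2) bound the $f^i$-mass of type $p$ by $\sigma^ie^{-k(\eta r/2-\xi_k)}$. Sum over types and use $\sigma^i\le m$. $\square$

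**Proof of Lemma 11.** Choose $\tau\in(0,1)$ with $\tau\log|A^2|\le\rho/2$. Let $K_a$ put weight $1-\tau$ on $\mu^2$ and weight $\tau$ on the action that minimizes $U^1(a,\cdot)$. Then $C(p,K)\le\rho/2$ and $U^1(p,K)\le U^1(p,\mu^2)-\tau\delta/2$. Take $\gamma=\tau\delta/4$, and apply (T2) and (5). $\square$

**Proof of Proposition 12.** Choose $p'$ with $D(p')\le r$ and $g^1(p',r)\ge v^1(r)-\eta/4$. Put $\tau=\eta/8$, and let $p$ be a type within $1/k$ of $(1-\tau)p'+\tau\mu^1$. For large $k$ we have $p\ge(1-\tau)p'$. By convexity of $D$ and by (2), for large $k$,
$$D(p)\le(1-\tau/2)r,\qquad g^1(p,r)\ge z^1+\eta/2. \tag{10}$$

Let $T$ be the set of blocks of type $p$. By (T3), a block in $T$ pays more than $z^1$ against a random block with probability at least $1-\alpha$, where $\alpha=e^{-k(r-\xi_k)}$.

Now fix a block $s^2$ whose type $q$ has $D(q)\le r$. The mean of $u^1(\cdot,s^2)$ over $T$ is $U^1(p,q)$. The constant response $K_a=q$ costs $D(q)$, so this mean is at least $z^1+\eta/2$. Since $u^1-z^1\le1$, a fraction at least $\eta/2$ of the blocks in $T$ pay more than $z^1$ against $s^2$. The same bound holds when $s^2$ is drawn from $P^2$.

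By (B1), if $u^1(s)>z^1$ and someone is unsatisfied, then player 1 is the only satisfied player. Hence (3) gives
$$f^1(T)\ \ge\ (1-\alpha)f^1(T)+\frac\eta2\,P^1(T)\,\big(c+f^2\{D\le r\}\big).$$
Using $f^1(T)\le m$, (T1) and (10), we obtain
$$c+f^2\{D\le r\}\le\frac2\eta\,m\,e^{-k(\tau r/2-2\xi_k)}.$$
Lemma 10 bounds $f^2\{D>r\}$. So there is $\rho>0$ such that, for large $k$,
$$\sigma^1=c+f^2(S^2)\le m\,e^{-2\rho k}.$$

Apply Lemma 11 with this $\rho$. The blocks covered by that lemma have total $f^1$-mass at most $me^{-\rho k}$. In the first coordinate of (7), all but $2me^{-\rho k}$ of the total weight $m$ therefore multiplies numbers greater than $\gamma$. The remaining weight multiplies numbers that are at least $-2$. Thus $\Delta^1\ge0$ for large $k$. $\square$

### 5.4 Proof of Theorem 3

Assume $\eta<1$. By Proposition 9 and (8), we may take $k$ large and $\bar\varepsilon\le\eta/4$ small so that, almost surely, every limit point $x$ of $(x_n)$ is within $\delta\eta/4$ of $PO$ and $x+\varepsilon$ is undominated.

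**Proof of (a).** Write $w^*=w(r^*)$ and fix $y_0\in PER$. Choose $r>0$ with $r\ge r^*$ and $v^1(r)\ge w^{*1}-\eta/4$.

Suppose that a limit trajectory has $x^1<w^{*1}-\eta$ at some time. Then $z^1\le v^1(r)-\eta/2$. Let $y\in PO$ be within $\delta\eta/4$ of $x$. Since $y^1\le y_0^1-3\eta/4$, the slope bound gives $y^2\ge y_0^2+3\delta\eta/4$. Hence
$$z^2\ge w^{*2}+\delta\eta/2\ge w^2(r)+\delta\eta/2 .$$
Proposition 12, with $\delta\eta/2$ in place of $\eta$, and (6) give $\dot x^1\ge\varepsilon_1$ at almost all such times.

By the backward principle, every limit point has $x^1\ge w^{*1}-\eta$. Symmetrically, $x^2\ge w^{*2}-\eta$. The compact sets $\{x\in PO^\eta:x\ge w^*-(\eta,\eta)\}$ decrease to $PER$ as $\eta\downarrow0$. Since $\eta$ was arbitrary, (a) follows. $\square$

If $PER$ is a single point, then (b) and (c) follow from (a). From now on, assume it is a nondegenerate arc, so that $r^*=0$.

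**Proof of (b).** The points $y\gg w(0)$ that lie in the relative interior of an edge of $PO$ are dense in $PER$. It suffices to treat each point $y$ of a finite $\eta/2$-net of them, with accuracy $\eta/2$. Fix $\kappa\in(0,1)$ with $y\ge w(0)+(4\kappa,4\kappa)$.

*Step 1: an isolated block payoff.* Choose $\hat s$ such that $\hat y=u(\hat s)$ is on the edge of $y$ and within $1/k$ of $y$. Let $\psi$ be the linear function, with positive coefficients summing to $1$, that is maximized over $F$ on this edge. By non-collinearity, every payoff vector other than the two endpoints falls short of the maximum by at least some $\delta'>0$. Put $R=\min(\delta,\delta')/(2k)$.

If $u(s)\ge\hat y-(R,R)$, then applying $\psi$ shows that $s$ uses only the two endpoint profiles. If also $u(s)\ne\hat y$, some coordinate of $u(s)-\hat y$ is at most $-\delta/k$, which is impossible. Thus $u(s)=\hat y$.

*Step 2: a Lyapunov function.* Put $\zeta=z-\hat y$ and suppose $\|\zeta\|\le R$. For large $k$ we have $z\ge w(0)+(3\kappa,3\kappa)$. Apply Lemma 10 to both players, with $r=\kappa^2/2$. By Pinsker's inequality, the types with $D\le r$ give payoffs within $\kappa/2$ of $d$ in (7). Since $d\le w(0)$, for large $k$ we have
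$$\Delta^i\le-2\kappa m\qquad(i=1,2).$$
By Step 1, equation (6) becomes $\dot\zeta=\varepsilon-(1-m)\zeta+\Delta$, and $m=1$ unless $\zeta\le0$.

Put $L=2/\kappa$ and
$$V(\zeta)=\max(-\zeta^1,-\zeta^2)+L\max(\zeta^1,\zeta^2,0).$$
Then $V(\zeta)\ge\|\zeta\|$, and $V$ is $(L+1)$-Lipschitz. Choose $c_1$ so that $k\bar\varepsilon\le c_1$ implies $L\bar\varepsilon\le R/4$. At almost every time at which a trajectory has $0<V\le R$, one of the following cases applies.

* Some $\zeta^i$ is positive. Then $m=1$, and both coordinates of $\dot\zeta$ lie in $[-1,-\kappa]$. So $\dot V\le1-L\kappa=-1$.
* $\zeta\ll0$. Then $z$ is dominated and $z\gg v$, so $m=0$ by Lemma 8. Hence $\dot V\le-V$.
* $\zeta^1=0>\zeta^2$, or the symmetric case. A Lipschitz function has derivative zero almost everywhere on a level set. So $0=\varepsilon_1+\Delta^1$, which gives $m\le\bar\varepsilon/(2\kappa)$. Hence $\dot V=-\dot\zeta^2\le-V+3m\le-V+R/4$.

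Thus $\dot V\le-R/12$ at almost all times at which $R/3\le V\le R$.

*Step 3: positive probability.* We use the standard argument for an attainable attractor; see [2]. Nobody is satisfied at time $1$, so $s_2=\dots=s_n=\hat s$ has positive probability. After this history, $V(z_n-\hat y)\le R/3$ for large $n$, because $V(\varepsilon)\le R/4$. Conditionally on it, Doob's inequality gives
$$\sup_{j\ge n}\|N_j-N_n\|\le n^{-1/4}$$
with probability $1-O(n^{-1/2})$.

For large $n$, every play with these two properties keeps $V<R/2$ at all later times. Otherwise, take a sequence of counterexamples with $n\to\infty$, and center each at the first time after $n$ at which $V\ge R/2$. On the scale of $X$, this time is at least $t_0=R/(6(L+1))$ after $t_n$. The Claim of Section 5.1 gives a trajectory on $[-t_0,0]$ along which $V\le R/2$, with equality at $0$. This contradicts Step 2.

With positive probability, therefore, $\|x_j-y\|\le R+\bar\varepsilon+1/k\le\eta/2$ for all large $j$. $\square$

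**Proof of (c).** Write $y^*=y^*(\theta)$ and $\varphi(y)=\theta_2y^1-\theta_1y^2$. This function is $1$-Lipschitz, is strictly monotone along $PO$, and vanishes at $\varepsilon$. We show that every limit point satisfies $\varphi(x)\ge\varphi(y^*)-\eta$. The bound $\varphi(x)\le\varphi(y^*)+\eta$ is symmetric. Since $\eta$ is arbitrary, these two bounds and (a) imply (c).

If $y^*$ minimizes $\varphi$ on $PER$, the lower bound follows from (a). Otherwise, the definition of $y^*$ gives $\varphi(y^*)\le\varphi(d)$.

Consider a time at which a limit trajectory has $\varphi(x)<\varphi(y^*)-\eta$. A point $y\in PO$ within $\delta\eta/4$ of $x$ has $\varphi(y)\le\varphi(y^*)-3\eta/4$. By the slope bound, $y^2\ge y^{*2}+3\delta\eta/4$. Hence
$$\varphi(d-z)>\eta,\qquad z^2\ge y^{*2}+\delta\eta/2\ge w^2(0)+\delta\eta/2. \tag{11}$$
We estimate the terms of (6).

*The search term.* Put $r=\eta^2/2$, and take $\gamma$ from Lemma 11 with $\rho=r/2$. Apply $\varphi$ to (7), and split its terms into four groups.

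* The term with weight $c$, and the terms with types in $\{D\le r\}$, have value at least $\eta/2$, by (11) and Pinsker's inequality.
* The remaining $f^2$-weight is an exponentially small multiple of $m$, by (11) and Lemma 10.
* The blocks of player 1 with $D(p)>r$ and $U^1(p,\mu^2)\le z^1+\gamma$ have weight at most $me^{-k(r/2-\xi_k)}$, by Lemma 11 and (T1).
* Her remaining blocks have $U^1(p,\mu^2)>z^1+\gamma$. For $k>3/\gamma$, (8) gives $U^2(p,\mu^2)\le z^2+3/k$. Their value is therefore at least $\theta_2\gamma-3/k$.

For large $k$ we conclude that $\varphi(\Delta)\ge\kappa m$, where $\kappa=\min(\eta,\theta_2\gamma)/4$.

*The satisfaction term.* Suppose $\beta(s)>0$, so that $u(s)\ge z$, and put $\ell=u^2(s)-z^2$. Let $e$ be player 1's best payoff vector. Then $e^2\le y^{*2}<z^2$. Every payoff vector, and hence every $y\in F$, satisfies $e^1-y^1\ge\delta(y^2-e^2)$.

Move from $u(s)$ toward $e$ until the second coordinate has fallen by $\ell/2$. The resulting feasible point exceeds $z$ by at least $\delta\ell/2$ in both coordinates. By (8), $\ell\le6/(\delta k)$. Thus $\varphi(u(s)-z)\ge-6/(\delta k)$.

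*The amount of search.* If $m<1$, then $u(s)\ge z$ for some $s$. Since $z$ is undominated, some $z^i$ belongs to the finite set $u^i(S)$. At almost all such times $\dot x^i=0$, while (6) gives $\dot x^i\ge\varepsilon_i-2m$. So $m\ge\underline\varepsilon/2$ almost everywhere.

Combining the three estimates,
$$\varphi(\dot x)\ge\frac{\kappa\,\underline\varepsilon}2-\frac6{\delta k}.$$
The right side is a positive constant when $k\underline\varepsilon\ge c_2:=24/(\kappa\delta)$. The backward principle now gives $\varphi(x)\ge\varphi(y^*)-\eta$ at every limit point. $\square$

## References

[1] Arieli, I. and Babichenko, Y. (2011) "Average Testing and the Efficient Boundary." Discussion Paper 567, Center for the Study of Rationality. Published as "Average Testing and Pareto Efficiency," *Journal of Economic Theory* 147 (2012), 2376–2398. Statement numbers refer to the version of March 31, 2011.

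[2] Benaïm, M. (1999) "Dynamics of Stochastic Approximation Algorithms." *Séminaire de Probabilités XXXIII*, 1–68.

[3] Benaïm, M., Hofbauer, J. and Sorin, S. (2005) "Stochastic Approximations and Differential Inclusions." *SIAM Journal on Control and Optimization* 44, 328–348.

[4] Borkar, V.S. (2006) "Stochastic Approximation with 'Controlled Markov' Noise." *Systems & Control Letters* 55, 139–145.

[5] Chasparis, G.C., Arapostathis, A. and Shamma, J.S. (2013) "Aspiration Learning in Coordination Games." *SIAM Journal on Control and Optimization* 51, 465–490. arXiv:1110.4412.

[6] Cho, I.-K. and Matsui, A. (2005) "Learning Aspiration in Repeated Games." *Journal of Economic Theory* 124, 171–201.

[7] Csiszár, I. and Körner, J. (2011) *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd edition. Cambridge University Press.

[8] Ellison, G. (2000) "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution." *Review of Economic Studies* 67, 17–45.

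[9] Gossner, O. and Vieille, N. (2002) "How to Play with a Biased Coin?" *Games and Economic Behavior* 41, 206–226.

[10] Kalai, E. (1977) "Proportional Solutions to Bargaining Situations: Interpersonal Utility Comparisons." *Econometrica* 45, 1623–1630.

[11] Karandikar, R., Mookherjee, D., Ray, D. and Vega-Redondo, F. (1998) "Evolving Aspirations and Cooperation." *Journal of Economic Theory* 80, 292–331.

[12] Marden, J.R., Young, H.P. and Pao, L.Y. (2014) "Achieving Pareto Optimality through Distributed Learning." *SIAM Journal on Control and Optimization* 52, 2753–2770.

[13] Napel, S. (2003) "Aspiration Adaptation in the Ultimatum Minigame." *Games and Economic Behavior* 43, 86–106.

[14] Nax, H.H. (2015) "Equity Dynamics in Bargaining without Information Exchange." *Journal of Evolutionary Economics* 25, 1011–1026.

[15] Neyman, A. and Okada, D. (1999) "Strategic Entropy and Complexity in Repeated Games." *Games and Economic Behavior* 29, 191–223.
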